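# A converse stability theorem for equilibrium problems: a bounded convex set has a uniformly continuous selector if and only if it carries a bounded uniformly monotone operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the bounded convex subsets $D$ of a Banach space on which some strong vector set-valued equilibrium problem is uniquely solvable on every polytope, with a solution that is uniformly continuous in the Hausdorff metric. No assumption is made on the mapping. Such a problem exists if and only if a point can be selected uniformly continuously from each polytope in $D$, and if and only if $D$ carries a bounded uniformly monotone operator. An inequality for reversible Markov chains gives an intrinsic test. For unit balls, the equivalence preserves a Hölder exponent $1/q$, $q\ge2$, provided that the selectors exist uniformly on all finite powers with their normalized $\ell_q$ norms. As applications, uniformly continuous selectors can always be replaced by consistent ones, and their existence passes from the unit ball of $X$ to that of $L_p(X)$, $1<p<\infty$.

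**MSC:** 49K40; 47H05; 46B20; 54C65

**Keywords:** strong vector set-valued equilibrium problems; stability analysis; selectors; uniformly monotone operators; reversible Markov chains

## 1 Introduction

Let $X$ be a real Banach space with dual $X^*$ and closed unit ball $B_X$, and let $D\subset X$ be nonempty, bounded and convex. Given $g:D\times D\to\mathbb R$ and a convex set $K\subseteq D$, the equilibrium problem [1] asks for $\bar x\in K$ with

$$\text{(EP)}\qquad g(\bar x,y)\ge0,\quad\forall y\in K.$$

Let $Y$ be a normed space ordered by a pointed closed convex cone $C$, and let $F:D\times D\to2^Y$. The two strong vector set-valued versions of (EP) ask for $\bar x\in K$ with, respectively,

$$\text{(FSVSEP)}\qquad F(\bar x,y)\subseteq C,\quad\forall y\in K,$$

$$\text{(SSVSEP)}\qquad F(\bar x,y)\cap C\neq\emptyset,\quad\forall y\in K.$$

Wang [2], following work on variational inequalities [3, 4], studied existence and stability for these problems in reflexive spaces under generalized monotonicity. Quantitative stability estimates are usually derived from strong forms of monotonicity or pseudomonotonicity [5, 6]. These are sufficient conditions. An arbitrary $F$ can encode any binary relation on $D$, so one might expect the general model to give stable problems on sets where the scalar monotone theory gives none. Whether it does is the question behind this paper.

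A problem whose unique solution depends uniformly continuously on $K$ defines a uniformly continuous *selector*, that is, a rule choosing a point from each set. The existence of such rules is a classical question [7, 8]. In infinite dimensions there is none on the family of all closed bounded convex sets [7], so one restricts attention to the subsets of a bounded set $D$. In a uniformly convex space the point of least norm then works (see, *e.g.*, [9]). This construction rests on a uniformly convex function, and the spaces and sets with such functions are understood through the work of Enflo, Pisier and Raja [10–12]. We know of no corresponding characterization of the sets that admit a selector.

Our main result, Theorem 3.1, gives one. *The polytopes of a bounded convex set $D$ admit a uniformly continuous selector if and only if there is a bounded uniformly monotone operator $T:D\to X^*$.* Hence, if any problem of either type is uniformly stable on $D$, so is some scalar uniformly monotone problem. The theorem does not assert that the given mapping is monotone, and it does not preserve the modulus of continuity. Theorem 3.2 preserves Hölder exponents for unit balls, under a hypothesis on their finite powers. Uniform monotonicity cannot be replaced by uniform convexity (Example 3.1).

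The proof passes through an inequality for reversible Markov chains, which plays the role that martingale inequalities play in [11]. The use of such chains and of duality in nonlinear problems goes back to Ball [13]. His condition of nontrivial Markov type was recently shown to characterize superreflexivity [14]; our inequality is a different one. The main new step is to derive it from a selector that has no structure beyond uniform continuity. For this we apply the selector to random polytopes indexed by a regular tree. Tree-indexed chains and the mass transport argument used there are standard tools [15].

Section 2 contains definitions and elementary lemmas. The characterizations are proved in Section 3. Section 4 treats simultaneous perturbations of the mapping and the constraint set, unbounded constraint sets, and the spaces $L_p(X)$.

## 2 Notations and preliminaries

After scaling, we assume throughout that $D\subseteq B_X$. The family of convex hulls of nonempty finite subsets of $D$ is denoted by $\mathcal P(D)$, and the Hausdorff distance by $H$. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\lim_{t\downarrow0}\omega(t)=0$. A *gauge* is a continuous strictly increasing modulus.

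**Definition 2.1**

(i) A *uniformly continuous selector* on $D$ is a map $s:\mathcal P(D)\to D$ such that, for some modulus $\omega$,
$$s(K)\in K,\qquad \|s(K)-s(K')\|\le\omega(H(K,K')),\quad\forall K,K'\in\mathcal P(D).$$

(ii) Let $S(K)$ be the solution set of (FSVSEP), or of (SSVSEP). The problem is *uniformly stable* on $D$ if $S(K)=\{s(K)\}$ for all $K\in\mathcal P(D)$, where $s$ is a uniformly continuous selector.

**Definition 2.2**

(i) A map $T:D\to X^*$ is *bounded* if its range is bounded. It is *uniformly monotone* if, for some gauge $\delta$,
$$\langle Tx-Ty,x-y\rangle\ge\delta(\|x-y\|),\quad\forall x,y\in D.\tag{2.1}$$
No continuity is required.

(ii) A bifunction $g$ is *standard* if $g(x,x)=0$, $g(x,\cdot)$ is convex and continuous, $g(\cdot,y)$ is upper semicontinuous, and $g(x,y)+g(y,x)\le0$, for all $x,y$.

We use the classical existence theorem that follows from the KKM lemma and Minty's argument.

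**Lemma 2.1** [1] *If $g$ is standard and $K$ is nonempty, convex and weakly compact, then (EP) has a solution.*

**Lemma 2.2** *Let $T:D\to B_{X^*}$ satisfy (2.1), and put*
$$g_T(x,y)=\inf_{\rho>0}\ \sup\{\langle Tu,y-u\rangle:u\in D,\ \|u-x\|<\rho\}.$$
*Then $g_T$ is standard and $1$-Lipschitz in $y$, and*
$$g_T(x,y)+g_T(y,x)\le-\delta(\|x-y\|).\tag{2.2}$$
*On each nonempty weakly compact convex $K\subseteq D$, problem (EP) for $g_T$ has a unique solution $s(K)$, and*
$$\delta(\|s(K)-s(K')\|)\le2H(K,K').\tag{2.3}$$

*Proof* The function $g_T(\cdot,y)$ is an upper semicontinuous envelope. The function $g_T(x,\cdot)$ is a pointwise limit of convex $1$-Lipschitz functions, and it vanishes at $x$. For suitable sequences $u_n\to x$ and $v_n\to y$,
$$g_T(x,y)+g_T(y,x)=-\lim_n\langle Tu_n-Tv_n,u_n-v_n\rangle,$$
which gives (2.2). Solutions exist by Lemma 2.1. If $x$ and $x'$ are solutions on $K$ and $K'$, the Lipschitz property shows that $g_T(x,x')$ and $g_T(x',x)$ are both at least $-H(K,K')$. Now (2.2) gives (2.3) and uniqueness. □

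A *network* in $D$ is a finite set $V\subseteq D$ with a symmetric function $m:V\times V\to[0,\infty)$. We write
$$\Delta_m(x)=\sum_{y\in V}m(x,y)(x-y).$$

**Lemma 2.3** *Let $\theta:[0,2]\to[0,\infty)$ be such that every network in $D$ satisfies*
$$\sum_{x,y}m(x,y)\,\theta(\|x-y\|)\le\sum_x\|\Delta_m(x)\|.$$
*Then there is $T:D\to B_{X^*}$ with $\langle Tx-Ty,x-y\rangle\ge2\theta(\|x-y\|)$ for all $x,y\in D$.*

*Proof* Fix a finite $V\subseteq D$. As $T$ ranges over the maps $V\to B_{X^*}$, the symmetric arrays
$$a_T(x,y)=\langle Tx-Ty,x-y\rangle-2\theta(\|x-y\|)$$
form a compact convex set. If it missed the nonnegative orthant, separation would give $m\ge0$, which we may take symmetric, with $\max_T\sum m\,a_T<0$. However,
$$\max_T\sum_{x,y} m(x,y)a_T(x,y)=2\sum_x\|\Delta_m(x)\|-2\sum_{x,y}m(x,y)\theta(\|x-y\|)\ge0.$$
So the required inequalities can be met on every finite set. Compactness of $(B_{X^*},w^*)^D$ completes the proof. □

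**Lemma 2.4** *Let $h,h'$ be convex functions on a convex set $\Pi\subseteq B_X$, each vanishing at some point, with $|h-h'|\le\kappa$. Then $H(\{h\le\varepsilon\},\{h'\le\varepsilon\})\le2\kappa/\varepsilon$ for every $\varepsilon>0$.*

*Proof* Let $h(x)\le\varepsilon$, $h'(x')=0$ and $t=\kappa/(\varepsilon+\kappa)$. The point $y=(1-t)x+tx'$ satisfies $h'(y)\le\varepsilon$ and $\|y-x\|\le2t$. The same holds with $h$ and $h'$ exchanged. □

A *reversible chain* consists of a finite set $\Omega$, a probability $\pi>0$ on $\Omega$, and a stochastic matrix $P$ with $\pi(i)P(i,j)=\pi(j)P(j,i)$. We denote the associated stationary Markov chain by $(Z_k)$. For a vector-valued function $f$ on $\Omega$, put
$$Pf(i)=\sum_jP(i,j)f(j),\qquad\nabla f=f(Z_0)-f(Z_1).$$
Expectations of functions on $\Omega$ are taken with respect to $\pi$. The operator $P$ increases neither $\mathbb E\|f\|$ nor $\|f\|_\infty$, and $\mathbb E\langle P\varphi,f\rangle=\mathbb E\langle\varphi,Pf\rangle$.

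A *flow* is a map $v:\Omega\times\Omega\to X^*$ with $v(j,i)=-v(i,j)$. Its *divergence* is $\varphi(i)=\sum_jP(i,j)v(i,j)$. By reversibility,
$$\mathbb E\langle\varphi,f\rangle=\tfrac12\,\mathbb E\langle v(Z_0,Z_1),\nabla f\rangle.\tag{2.4}$$

## 3 Equivalent characterizations of uniform stability for (FSVSEP) and (SSVSEP)

We first state the main theorem, and then prove the lemma on which it rests.

**Theorem 3.1** *Let $D$ be a nonempty bounded convex subset of a real Banach space $X$. The following statements are equivalent:*

(I) *for some $Y$, $C$ and $F:D\times D\to2^Y$, one of (FSVSEP) and (SSVSEP) is uniformly stable on $D$;*

(II) *$D$ has a uniformly continuous selector;*

(III) *for each $\varepsilon>0$ there is $\Lambda(\varepsilon)\ge0$ such that, for every reversible chain and every $f:\Omega\to D$,*
$$\mathbb E\|\nabla f\|\le\varepsilon+\Lambda(\varepsilon)\,\mathbb E\|f-Pf\|;$$

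(IV) *there is a bounded uniformly monotone operator $T:D\to X^*$.*

**Lemma 3.1** *Let $\varepsilon,\kappa>0$ and $R=\lceil2/\kappa\rceil$. There is $\eta>0$, depending only on $\varepsilon$ and $\kappa$, with the following property. Suppose that*

(i) *$D$ is a convex subset of the unit ball of a Banach space and has a selector $s$ with modulus $\omega$;*

(ii) *$(W_k)$ is a reversible chain on $\Omega$ with matrix $Q$, and $w$ is a flow with $\|w(i,j)\|\le1$ and divergence $\psi$;*

(iii) *$x:\Omega\to D$ and $c:\Omega\to[-1,1]$ satisfy*
$$\Pr\big(\langle\psi(W_k),x(W_0)\rangle<c(W_k)-\varepsilon-\kappa k\big)\le\eta,\qquad0\le k\le R.$$

*Then $\mathbb Ec\le7\varepsilon+\frac12\omega(2\kappa/\varepsilon)$.*

*Proof* Choose an integer $d\ge\max\{3,4/\varepsilon\}$, and then $\eta>0$, so that
$$(R+1)d^R\big(e^{-d\varepsilon^2/8}+\eta\big)\le\varepsilon.\tag{3.1}$$

*Step 1: a random labeling.* Label the vertices $a$ of the infinite $d$-regular tree by states $\xi_a\in\Omega$. A root receives a label with law $\pi$. Given the label $i$ of a vertex, its children receive independent labels with law $Q(i,\cdot)$. A labeling $(i_a)$ of a finite subtree has probability
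$$\prod_{\text{edges }ab}\pi(i_a)Q(i_a,i_b)\ \prod_a\pi(i_a)^{1-\deg a},$$
where degrees are taken in the subtree. By reversibility this expression does not depend on the root. Thus the law of the labeling is invariant under all automorphisms of the tree. Along a geodesic, the labels are distributed as $(W_k)$.

For each vertex $b$, set
$$\psi_b=\frac1d\sum_{b'\sim b}w(\xi_b,\xi_{b'}).$$
Fix vertices $a,b$ and condition on the labels of the geodesic between them. Consider the $d$ numbers
$$\langle w(\xi_b,\xi_{b'})-\psi(\xi_b),x(\xi_a)\rangle,\qquad b'\sim b.$$
Those with $b'$ off the geodesic are independent and centered, and each ranges in an interval of length $2$. There is at most one other, and it is at least $-2\ge-d\varepsilon/2$. Hoeffding's inequality [16] bounds by $e^{-t^2/(2d)}$ the probability that the independent terms sum to less than $-t$. Taking $t=d\varepsilon/2$, we obtain
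$$\Pr\big(\langle\psi_b-\psi(\xi_b),x(\xi_a)\rangle<-\varepsilon\big)\le e^{-d\varepsilon^2/8}.\tag{3.2}$$

*Step 2: random polytopes.* On $\Pi=\operatorname{co}x(\Omega)$ define
$$h_a(y)=\sup_b\big(c(\xi_b)-\langle\psi_b,y\rangle-2\varepsilon-\kappa\operatorname{dist}(a,b)\big)_+ .$$
The terms with $\operatorname{dist}(a,b)>R$ vanish. Hence $h_a$ is a maximum of finitely many affine functions and depends on finitely many labels. Also $|h_a-h_b|\le\kappa$ when $a\sim b$.

Call $a$ *good* if $h_a(x(\xi_a))=0$. At most $(R+1)d^R$ vertices lie within distance $R$ of $a$. By (iii), (3.2) and (3.1),
$$\Pr(a\text{ is not good})\le\varepsilon.$$
If $a$ is good, then $K_a=\{y\in\Pi:h_a(y)\le\varepsilon\}$ belongs to $\mathcal P(D)$, and we put $z_a=s(K_a)$. Otherwise we put $z_a=x(\xi_a)$. This construction commutes with automorphisms of the tree, so the joint law of the family $(\xi_a,z_a)_a$ is invariant under them.

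*Step 3: two estimates.* If $a$ is good, the term $b=a$ in $h_a$ gives $\langle\psi_a,z_a\rangle\ge c(\xi_a)-3\varepsilon$. In every case $\langle\psi_a,z_a\rangle\ge c(\xi_a)-2$. Therefore
$$\mathbb E\langle\psi_a,z_a\rangle\ge\mathbb Ec-5\varepsilon.\tag{3.3}$$

Let $b\sim a$. If both vertices are good, Lemma 2.4 gives $\|z_a-z_b\|\le\omega(2\kappa/\varepsilon)$. Consequently
$$\mathbb E\|z_a-z_b\|\le\omega(2\kappa/\varepsilon)+4\varepsilon.$$
We use first the automorphisms fixing $a$, and then one exchanging $a$ and $b$, to get
$$\begin{aligned}\mathbb E\langle\psi_a,z_a\rangle&=\mathbb E\langle w(\xi_a,\xi_b),z_a\rangle\\&=\tfrac12\mathbb E\langle w(\xi_a,\xi_b),z_a-z_b\rangle\le\tfrac12\omega(2\kappa/\varepsilon)+2\varepsilon.\end{aligned}$$
Together with (3.3), this proves the lemma. □

*Proof of Theorem 3.1* (I) ⇒ (II) holds by definition.

(II) ⇒ (III). Let $\omega$ be the modulus of the selector. Fix $\varepsilon>0$, choose $\kappa>0$ with $\omega(2\kappa/\varepsilon)\le2\varepsilon$, and take $R,\eta$ from Lemma 3.1. Fix an integer $N\ge2(R+1)/(\varepsilon\eta)$ and define
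$$t_0=0,\qquad t_{n+1}=t_n+R(2t_n+1).$$
These numbers depend only on $\varepsilon$ and $\omega$.

Let a reversible chain and $f:\Omega\to D$ be given. Choose a flow $v$ with $\|v(i,j)\|\le1$ and
$$\langle v(i,j),f(i)-f(j)\rangle=\|f(i)-f(j)\|.$$
Its divergence $\varphi$ satisfies $\|\varphi\|_\infty\le1$ and, by (2.4),
$$\mathbb E\langle\varphi,f\rangle=\tfrac12\mathbb E\|\nabla f\|.\tag{3.4}$$

We look for a time scale at which further averaging of $\varphi$ barely lowers its mean support value. Put
$$\sigma(x^*)=\max_{i\in\Omega}\langle x^*,f(i)\rangle,\qquad\mathcal A_n=\operatorname{co}\{P^0,\dots,P^{t_n}\},\qquad\mu_n=\min_{A\in\mathcal A_n}\mathbb E\,\sigma(A\varphi).$$
The sequence $(\mu_n)$ is nonincreasing and lies in $[-1,1]$. So $\mu_n-\mu_{n+1}\le2/N$ for some $n<N$. Let $A\in\mathcal A_n$ attain $\mu_n$, and set
$$\psi=A\varphi,\qquad c=\sigma\circ\psi,\qquad Q=APA.$$
The matrix $Q$ is stochastic and reversible with respect to $\pi$. Let $(W_k)$ be its stationary chain. Define $w$ by
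$$Q(i,j)\,w(i,j)=\sum_{k,l}A(i,k)P(k,l)A(l,j)\,v(k,l),$$
with $w(i,j)=0$ if $Q(i,j)=0$. The weight $\pi(i)A(i,k)P(k,l)A(l,j)$ is unchanged when $(i,k,l,j)$ is reversed. Hence $w$ is a flow, and $\|w(i,j)\|\le1$. Summing over $j$ shows that its divergence with respect to $Q$ is $\psi$. Thus averaging has not increased the bound on the flow, however large $t_n$ may be.

Let $\bar Q=(R+1)^{-1}\sum_{k=0}^RQ^k$, and choose $x(i)\in f(\Omega)$ with $\langle\bar Q\psi(i),x(i)\rangle=\sigma(\bar Q\psi(i))$. Since $\bar QA\in\mathcal A_{n+1}$,
$$\frac1{R+1}\sum_{k=0}^R\mathbb E\big[c(W_k)-\langle\psi(W_k),x(W_0)\rangle\big]=\mu_n-\mathbb E\,\sigma(\bar QA\varphi)\le\frac2N.$$
Each expression in square brackets is nonnegative. By Markov's inequality, it exceeds $\varepsilon$ with probability at most $2(R+1)/(N\varepsilon)\le\eta$. Lemma 3.1 therefore gives $\mathbb Ec\le8\varepsilon$.

On the other hand, by (3.4),
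$$\mathbb Ec\ge\mathbb E\langle A\varphi,f\rangle=\mathbb E\langle\varphi,Af\rangle\ge\tfrac12\mathbb E\|\nabla f\|-t_N\,\mathbb E\|f-Pf\|.$$
It follows that $\mathbb E\|\nabla f\|\le16\varepsilon+2t_N\mathbb E\|f-Pf\|$. As $\varepsilon$ was arbitrary, (III) holds.

(III) ⇒ (IV). We first remove the additive error in (III) by a change of time. For $0<r\le1$, fix $M_r>48(\Lambda(r/48)+1)/r$. We claim that every network in $D$ satisfies
$$\sum_{\|x-y\|\ge r}m(x,y)\le M_r\sum_x\|\Delta_m(x)\|.\tag{3.5}$$

Suppose that this fails, and normalize the left side to be $1$. Put $\lambda(x)=\sum_{y:\|x-y\|\ge r}m(x,y)$. The numbers $\lambda(x)+M_r\|\Delta_m(x)\|$ sum to less than $2$. So there is a probability $\pi>0$ on $V$ with
$$3\pi(x)\ge\lambda(x)+M_r\|\Delta_m(x)\|.$$
For a large integer $n$, define a reversible chain on $V$ by $P(x,y)=m(x,y)/(3n\pi(x))$ for $y\ne x$, placing the remaining mass at $x$. The inclusion $f:V\to D$ satisfies $\|f-Pf\|_\infty\le1/(nM_r)$.

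Call a step *long* if its length is at least $r$. From any state, a long step has probability at most $1/n$. Under $\pi$, it has probability $1/(3n)$. By the Bonferroni inequality, one of the first $n$ steps is long with probability at least
$$\frac13-\binom n2\frac1{3n^2}\ge\frac16.$$
The process
$$U_k=Z_k-Z_0+\sum_{l<k}(f-Pf)(Z_l),\qquad0\le k\le n,$$
is a martingale. It differs from $Z_k-Z_0$ by at most $1/M_r\le r/4$. A long step forces $\max_k\|Z_k-Z_0\|\ge r/2$, and hence $\max_k\|U_k\|\ge r/4$. Doob's maximal inequality for the submartingale $\|U_k\|$ gives $\mathbb E\|U_n\|\ge r/24$.

Now apply (III) to the reversible matrix $P^n$, noting that $\|f-P^nf\|_\infty\le1/M_r$. We get
$$\frac r{24}-\frac1{M_r}\le\mathbb E\|Z_n-Z_0\|\le\frac r{48}+\frac{\Lambda(r/48)}{M_r},$$
contrary to the choice of $M_r$. This proves (3.5).

Lemma 2.3, with $\theta=M_r^{-1}\mathbf 1_{[r,2]}$, gives $T_r:D\to B_{X^*}$ such that
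$$\langle T_rx-T_ry,x-y\rangle\ge(\|x-y\|-r)_+/M_r.$$
Then $T=\sum_{n\ge1}2^{-n}T_{1/n}$ maps $D$ into $B_{X^*}$. It satisfies (2.1) with the gauge $\delta(t)=\sum_n2^{-n}(t-1/n)_+/M_{1/n}$.

(IV) ⇒ (I). Scale $T$ to take values in $B_{X^*}$. Take any $Y$ and $C$ with $C\neq\{0\}$, fix $e\in C\setminus\{0\}$, and put $F(x,y)=\{g_T(x,y)e\}$. Since $C$ is pointed, both vector problems coincide with (EP) for $g_T$. They are uniformly stable by Lemma 2.2. □

**Remark 3.1** The mapping $F$ in the last step is $C$-pseudomonotone and strongly $C$-diagonally quasi-convex of both types, is $C$-convex in its second argument, and has the closedness properties assumed in Theorems 3.1 and 3.2 of [2]. Thus imposing all these assumptions on the mapping does not reduce the class of bounded convex sets that carry a uniformly stable problem.

The next example shows that a uniformly convex function cannot take the place of the operator in (IV). Its identity is akin to those used for symmetric random walks on the line in [17].

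**Example 3.1** Let $D\subset C[0,1]$ consist of the absolutely continuous nondecreasing functions with $x(0)=0$ and $x(1)=1$. Put $\langle Tx,h\rangle=\int_0^1hxx'\,dt$, so that $\|Tx\|=1/2$. For $h=x-y$, integration by parts gives
$$\langle Tx-Ty,h\rangle=\frac14\int_0^1h^2(x'+y')\,dt\ge\frac14\int_0^1h^2|h'|\,dt\ge\frac16\|h\|_\infty^3.$$
So (I)–(IV) hold. For a dyadic interval $J$, let $x_J\in D$ be the distribution function of the uniform law on $J$. Each $x_J$ is the midpoint of the functions associated with the two halves of $J$, and these are at distance $1$. A uniformly convex function must therefore increase by a fixed amount from $x_J$ to one of them. Iterating, we see that no uniformly convex function on $D$ is bounded.

Statement (III) also provides a way to rule out stability.

**Example 3.2** Consider the simple random walk on a finite $3$-regular graph $\Omega$ of girth greater than $2n+2$. Let $\sigma_k(i)\in\ell_1(\Omega)$ be the uniform probability on the sphere of radius $k$ about $i$, and let $f=\frac1n\sum_{k=1}^n\sigma_k$. Since $P\sigma_k=(2\sigma_{k+1}+\sigma_{k-1})/3$ for $1\le k\le n$, we have $\|f-Pf\|_\infty\le2/n$. For adjacent $i,j$, the vertices closer to $j$ than to $i$ have mass $1/3$ under $f(i)$ and $2/3$ under $f(j)$. So $\|\nabla f\|\ge2/3$. Hence (I)–(IV) fail for the unit ball of every space that contains the spaces $\ell_1^N$ uniformly.

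We now turn to Hölder exponents. For $q\ge2$, let $X_n$ be $X^n$ with the norm $(\frac1n\sum_l\|x_l\|^q)^{1/q}$, and let $D_n=(B_X)^n\subseteq B_{X_n}$. We use the pairing $\frac1n\sum_l\langle x_l^*,x_l\rangle$ and write $q'=q/(q-1)$.

**Theorem 3.2** *Let $X$ be a real Banach space and $2\le q<\infty$. The following statements are equivalent:*

(I) *there is $M>0$ such that every $D_n$ has a selector with modulus $Mt^{1/q}$;*

(II) *there are $a>0$ and $T:B_X\to B_{X^*}$ with $\langle Tx-Ty,x-y\rangle\ge a\|x-y\|^q$ for all $x,y\in B_X$.*

*In particular, a $1/q$-Hölder selector on the unit ball of $\ell_q(X)$ implies* (II).

*Proof* (II) ⇒ (I). Apply $T$ in each coordinate and use Lemma 2.2. This gives $M=(2/a)^{1/q}$.

(I) ⇒ (II). Fix a reversible chain and write $\|\nabla f\|_q=(\mathbb E\|\nabla f\|^q)^{1/q}$. Let $\Gamma$ be the least constant such that
$$\|\nabla f\|_q\le\Gamma\,\|f\|_\infty^{1-1/q}\|f-Pf\|_\infty^{1/q},\quad\forall f:\Omega\to X.\tag{3.6}$$
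This constant is finite. Indeed, a scalar function with $Pf=f$ has $\mathbb E|\nabla f|^2=0$. So each difference $f(i)-f(j)$ with $P(i,j)>0$ is a fixed linear combination of the values of $f-Pf$. The same identity holds for vector-valued $f$, and $\|f-Pf\|_\infty\le2\|f\|_\infty$.

We show that $\Gamma\le224M$. Take $f$ with $\|f\|_\infty=1$ and $\gamma=\|\nabla f\|_q>0$, and put $\beta=\|f-Pf\|_\infty>0$. Choose a flow $v$ with
$$\big(\mathbb E\|v(Z_0,Z_1)\|^{q'}\big)^{1/q'}=\tfrac12,\qquad\mathbb E\langle v(Z_0,Z_1),\nabla f\rangle=\tfrac\gamma2,$$
and let $\varphi$ be its divergence. Set
$$\tau=\tfrac1{56},\qquad u=\Gamma\beta^{1/q},\qquad\varepsilon=u\tau,\qquad\kappa=\frac{u\beta}{2\tau}.$$
The function $f_k=f-P^kf$ satisfies $\|f_k\|_\infty\le k\beta$ and $\|f_k-Pf_k\|_\infty\le2\beta$. We apply (2.4) and (3.6) to $f_k$, and use $t^{1-1/q}\le\tau+t/\tau$ for $t\ge0$. This yields
$$\mathbb E\langle\varphi(Z_k),f(Z_0)\rangle=\frac\gamma4-\mathbb E\langle\varphi,f_k\rangle\ge\frac\gamma4-\frac u2(k\beta)^{1-1/q}\ge\frac\gamma4-\frac\varepsilon2-\kappa k.\tag{3.7}$$

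Let $(W_k)$ consist of $n$ independent copies of $(Z_k)$. For $\mathbf i,\mathbf j\in\Omega^n$, put
$$x(\mathbf i)=(f(i_l))_l\in D_n,\qquad\tilde w(\mathbf i,\mathbf j)=(v(i_l,j_l))_l\in X_n^*.$$
Let $w=\tilde w\,\mathbf 1_{\{\|\tilde w\|\le1\}}$, and let $\psi$ be the divergence of this flow. The variables $\|\tilde w(W_0,W_1)\|$ are bounded independently of $n$ and tend to $1/2$ in probability. Hence the expected distance between $\psi$ and the divergence $(\varphi(i_l))_l$ of $\tilde w$ tends to zero.

By the law of large numbers, $\langle\psi(W_k),x(W_0)\rangle$ tends in probability to the left side of (3.7), for each fixed $k$. So Lemma 3.1 applies to $D_n$ for large $n$, with $c\equiv\gamma/4$. It gives
$$\frac\gamma4\le7u\tau+\frac M2\Big(\frac\beta{\tau^2}\Big)^{1/q}.$$
Thus $\gamma\le(\Gamma/2+112M)\beta^{1/q}$. Taking the supremum over $f$, we obtain $\Gamma\le224M$.

Finally, let $(V,m)$ be a network in $B_X$, and let $b>\sum_x\|\Delta_m(x)\|$. Choose a probability $\pi>0$ on $V$ with $\|\Delta_m(x)\|\le b\pi(x)$. For large $N$, define a reversible chain by $P(x,y)=m(x,y)/(N\pi(x))$ for $y\ne x$. Applying (3.6) to the inclusion $V\to B_X$ gives
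$$\sum_{x,y}m(x,y)\|x-y\|^q\le(224M)^q\,b.$$
Let $b$ decrease to $\sum_x\|\Delta_m(x)\|$. Lemma 2.3 then yields (II) with $a=2(224M)^{-q}$.

The last assertion holds because each $X_n$ embeds isometrically in $\ell_q(X)$. □

**Remark 3.2** We do not know whether a $1/q$-Hölder selector on $B_X$ alone implies statement (II) of Theorem 3.2. From that hypothesis, Theorem 3.1 gives an operator with some gauge.

## 4 Stability analysis

A selector solves the problem with the zero bifunction stably. We first show that this special case already provides one regularizing term for all standard Lipschitz bifunctions, when both the mapping and the constraint set are perturbed.

**Theorem 4.1** *Suppose that the convex set $D\subseteq B_X$ has a uniformly continuous selector. Then there are a standard bifunction $g$ on $D$ and a gauge $\delta$ with the following property. Let $\lambda>0$, let $K,K'\subseteq D$ be nonempty, convex and weakly compact, and let $G,G'$ be standard bifunctions on $D$ that are $L$-Lipschitz in the second argument. Then*

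(I) *problem (EP) for $G+\lambda g$ has a unique solution $x$ on $K$, and $G(x,y)\ge-2\lambda$ for all $y\in K$;*

(II) *if $x'$ is the corresponding solution for $G'$ and $K'$, then*
$$\lambda\,\delta(\|x-x'\|)\le2(L+\lambda)H(K,K')+\sup_{D\times D}|G-G'|.$$

*Proof* Take $T:D\to B_{X^*}$ from Theorem 3.1, with gauge $\delta$, and let $g=g_T$. Lemma 2.1 gives a solution, and $|g|\le2$ gives the bound in (I). For any solutions $x,x'$, both $(G+\lambda g)(x,x')$ and $(G'+\lambda g)(x',x)$ are at least $-(L+\lambda)H(K,K')$. We add these inequalities and use (2.2) together with
$$G(x,x')+G'(x',x)\le\sup|G-G'|.$$
This proves (II), and with it uniqueness. □

Taking $G=G'=0$ gives a statement about selectors alone.

**Corollary 4.1** *If a bounded convex set $D$ has a uniformly continuous selector, then it has one that is defined and uniformly continuous on all nonempty weakly compact convex subsets of $D$ and is consistent:*
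$$s(K)\in K'\subseteq K\ \Longrightarrow\ s(K')=s(K).$$

In reflexive spaces we can also treat unbounded constraint sets, without a condition on their barrier cones.

**Corollary 4.2** *Let $X$ be reflexive, and suppose that $B_X$ has a uniformly continuous selector. Then there is a standard bifunction on $X$ for which (EP) has a unique solution on every nonempty closed convex set. For each $\rho>0$, this solution is uniformly continuous with respect to $H$ on the sets that meet $\rho B_X$.*

*Proof* Take $T:B_X\to B_{X^*}$ from Theorem 3.1. By the Debrunner–Flor theorem [18], for any monotone subset of $X\times B_{X^*}$ and any $x\in X$, some pair $(x,x^*)$ with $x^*\in B_{X^*}$ can be added without losing monotonicity. By Zorn's lemma, $T$ extends to a monotone map $X\to B_{X^*}$. The map $\hat Tx=\sum_{n\ge1}2^{-n}T(x/n)$ is then uniformly monotone on every ball. As in Lemma 2.2, the bifunction
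$$g(x,y)=g_{\hat T}(x,y)+\|y\|^2-\|x\|^2$$
is standard. On each ball it satisfies (2.2) for some gauge and is Lipschitz in $y$, uniformly in $x$.

Let $K$ meet $\rho B_X$. Any solution $x$ on $K$, or on $K\cap(\rho+2)B_X$, satisfies $\|x\|^2\le\rho^2+\rho+\|x\|$, so $\|x\|\le\rho+1$. A solution on the latter set exists by Lemma 2.1. It solves the problem on $K$ because $g(x,\cdot)$ is convex. The proof of (2.3), applied in $(\rho+2)B_X$ when $H(K,K')<1$, gives uniqueness and uniform continuity. □

A convex set of random decisions need not be a product, so a selector cannot be applied to it pointwise. Theorem 3.1 nevertheless transfers stability to this setting.

**Theorem 4.2** *Let $1<p<\infty$. The unit ball of $X$ has a uniformly continuous selector if and only if the unit ball of $L_p([0,1];X)$ has one. The same holds for the existence of a uniformly stable problem (FSVSEP) or (SSVSEP).*

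*Proof* One direction follows by restriction to constant functions. For the other, suppose that $B_X$ has a selector. Given a reversible chain and $f:\Omega\to B_X$, apply (3.5) to the network $m(x,y)=\Pr(f(Z_0)=x,\ f(Z_1)=y)$. This gives
$$\Pr(\|\nabla f\|\ge r)\le M_r\,\mathbb E\|f-Pf\|.\tag{4.1}$$

For positive integers $t,N$, put $A_t=\frac1t\sum_{k<t}P^k$ and $M=M_{1/(4N)}$. Let $f:\Omega\to X$ be arbitrary and let $\lambda>0$. Write $f=f_1+f_2+f_3$, where the three terms are the restrictions of $f$ to the sets
$$\{\|f\|\le\lambda/8\},\qquad\{\lambda/8<\|f\|\le N\lambda\},\qquad\{\|f\|>N\lambda\}.$$
Then $\|\nabla A_tf_1\|\le\lambda/4$ and $\mathbb E\|\nabla A_tf_3\|\le2\mathbb E\|f_3\|$. Apply (4.1) to $A_tf_2/(N\lambda)$, using $A_t-PA_t=(P^0-P^t)/t$. We obtain
$$\Pr(\|\nabla A_tf\|>\lambda)\le\frac{2M}{tN\lambda}\mathbb E\|f_2\|+\frac4\lambda\mathbb E\|f_3\|.$$
Multiplying by $p\lambda^{p-1}$ and integrating over $\lambda$ gives
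$$\mathbb E\|\nabla A_tf\|^p\le\frac p{p-1}\Big(\frac{2\cdot8^{p-1}M}{tN}+4N^{1-p}\Big)\mathbb E\|f\|^p.$$
Given $\varepsilon>0$, choose $N$ and then $t$ so that the coefficient is at most $\varepsilon^p$. These choices do not depend on the chain. By Fubini's theorem, the same inequality holds for functions with values in $L_p([0,1];X)$. If $f$ takes values in the unit ball of that space, then
$$\mathbb E\|\nabla f\|\le\mathbb E\|\nabla A_tf\|+2\mathbb E\|f-A_tf\|\le\varepsilon+2t\,\mathbb E\|f-Pf\|.$$
This is statement (III) of Theorem 3.1, and both assertions follow. □
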